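# How Closely Can One Norm Follow Taylor–Newton–Schulz Directions?

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite Newton–Schulz update applied after Frobenius normalization is generally not the steepest-descent direction of any norm. We determine asymptotically how close it can come. Let $d$ be the smaller matrix dimension and $\lambda$ the slope of the scalar filter at zero. Let $\Theta$ be the infimum, over all matrix norms, of the worst-case angle between the update and the norm's subdifferential. We consider exact-real Taylor–Newton–Schulz compositions and, more generally, concave $C^1$ filters $H$ increasing from $0$ to $1$ with $1-H$ log-concave. If $\lambda\to\infty$ and $\log d/\log\lambda\to\beta$, then $\Theta$ tends to $0$ for $\beta\le1$, to $\arcsin(\beta-1)$ for $1\le\beta\le2$, and to $90^\circ$ for $\beta\ge2$. In the last regime every norm has an input where its steepest direction is almost orthogonal to the update, although the filter preserves spectral order. For $d$ and $\lambda$ above an absolute constant, we also prove $\Theta\asymp\log(1+d\log d/\lambda)/\log d$. The known $O(d/\lambda)$ approximation is therefore optimal when $d\log d=O(\lambda)$, while a new Lorentz-type norm remains accurate up to $d=\lambda^{1+o(1)}$. The results do not cover the nonmonotone Jordan filter.

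## 1 Introduction

Write $G=U\operatorname{diag}(\sigma)V^\top$. Each matrix norm $\mathcal N$ defines steepest directions through its dual ball:

$$\partial\mathcal N(G)=\arg\max_{\mathcal N^*(D)\le1}\langle G,D\rangle_F .$$

The nuclear norm gives $UV^\top$, the direction of idealized Muon (Jordan et al., 2024). Implementations instead divide $G$ by its Frobenius norm and apply a polynomial to the singular values.

Anonymous (2026) proves that, for $d\ge3$, no norm generates the resulting direction once a Taylor composition goes beyond one cubic step. That paper also constructs a norm within angle $O(d/\lambda)$ at every input, where the gain $\lambda$ grows exponentially with depth. The obstruction thus fades at fixed dimension, but the joint dependence on depth and dimension is left open:

> *What angle can the best single norm guarantee at a given depth and dimension?*

We prove a lower bound against all norms and construct norms that meet it asymptotically, including the limiting constant (Table 1). For example, when $d=\lambda^{3/2+o(1)}$, the optimal angle for Taylor compositions tends to exactly $30^\circ$.

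**Table 1: Optimal worst-case angle to one norm.** Entries concern the admissible filters of Section 2, with $\lambda\to\infty$ and $d$ above an absolute constant.

| regime | upper bound of Anonymous (2026) | optimal angle |
|---|---|---|
| $d\log d\le\lambda$ | $O(d/\lambda)$ | $\asymp d/\lambda$ |
| $d\asymp\lambda$ | constant | $\asymp\log\log d/\log d$ |
| $d=\lambda^{\beta+o(1)}$, $1<\beta<2$ | $\to90^\circ$ | $\to\arcsin(\beta-1)$ |
| $d\ge\lambda^{2-o(1)}$ | $\to90^\circ$ | $\to90^\circ$ |

## 2 The Field and the Meaning of Approximate Geometry

Call $H\in C^1([0,1])$ *admissible* if it is concave, $H(0)=0$, $H(1)=1$, $H<1$ on $[0,1)$, and the hazard rate $H'/(1-H)$ is nondecreasing there. Its *gain* is $\lambda=H'(0)\ge1$. These conditions give

$$H'\ge\lambda(1-H),\qquad \max\{t,1-e^{-\lambda t}\}\le H(t)\le\min\{1,\lambda t\}.\tag{1}$$

Extend $H$ by $1$ for $t\ge1$, and oddly to $\mathbb R$.

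The Taylor stage of order $k\ge1$ is $f_k(t)=t\sum_{j=0}^k4^{-j}\binom{2j}{j}(1-t^2)^j$. It fixes $0$ and $1$, and $f_k'(t)=f_k'(0)(1-t^2)^k$.

**Lemma 1 (Taylor compositions).** *Every finite composition of Taylor stages is admissible.*

*Proof.* Composition preserves increasing concave bijections of $[0,1]$. The hazard rate of $f_k\circ H$ is that of $H$ divided by the value at $y=H(t)$ of

$$\frac{1-f_k(y)}{(1-y)f_k'(y)}=\int_0^1(1-v)^k\Big(1+v\,\frac{1-y}{1+y}\Big)^k\,dv .$$

This expression decreases in $y$. Induct from $H(t)=t$. □

Fix a shape $d_1\times d_2$ and let $d=\min\{d_1,d_2\}$. Unmarked vector norms are Euclidean, and scalar functions act coordinatewise. Define

$$q(s)=H(s/\|s\|),\qquad Q(G)=U\operatorname{diag}(q(\sigma))V^\top,$$

$$\Theta=\Theta(H,d)=\inf_{\mathcal N}\ \sup_{G\ne0}\ \min_{Z\in\partial\mathcal N(G)}\angle_F(Q(G),Z).\tag{2}$$

The infimum includes nonsmooth norms and norms without unitary invariance. Our bounds depend on the shape only through $d$. The Frobenius norm shows $\Theta\le\pi/2$. Positive input-dependent rescaling of $Q$ does not change (2).

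## 3 Related Work

**Finite iterations as inexact oracles.** Kim & Oh (2026) prove convergence with Taylor stages, and Shulgin et al. (2025) analyze additive errors in a prescribed linear minimization oracle. Li & Tsuchiya (2026) identify a smoothed convex potential when the input scale is fixed externally. Wu et al. (2026) exhibit finite-depth directions that maximize neither the Frobenius nor the spectral margin. In (2), the scale depends on the input and the comparison norm is optimized.

**Closest antecedents.** Shumaylov et al. (2026) show that unitarily invariant steepest descent preserves singular-value order. All admissible filters pass this test. The quantity (2), restricted to smooth symmetric norms, comes from Anonymous (2026). Its Proposition 34 gives

$$\sin\Theta\le\frac{d\delta}{2+d\delta},\qquad \delta=\int_0^1(1-H),\tag{3}$$

and (1) places $\delta$ between $1/(2\lambda)$ and $1/\lambda$. Its quantitative lower bound against all differentiable norms for a monotone filter is about $3\times10^{-6}$, in a non-angular metric at $d=3$ (Proposition 37). Its angular obstruction vanishes for order-preserving filters (Proposition 52). We borrow two devices from that paper: averaging over signed permutations, and adding a multiple of the Frobenius norm to make a perspective convex (see also Briceño-Arias et al., 2023).

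**Classical tools.** Lorentz norms, infimal convolution, weak majorization, and spectral lifting are standard (Lorentz, 1950; Rockafellar, 1970; Marshall et al., 2011; Lewis, 1995). Comparing values of an unknown potential along paths of certified ascent is a revealed-preference idea (Ville, 1951).

## 4 An Arcsine Law for Gain and Dimension

For $0\le a<1/2$, write

$$b=1-a,\qquad \varepsilon=1-2a,\qquad \theta_a=\arcsin(a/b).$$

**Theorem 2 (Lower bound against every norm).** *For each $a_0\in(0,1/2)$ there is a constant $C$, depending only on $a_0$, with the following property. If $H$ is admissible, $0\le a\le a_0$, and $\Theta(H,d)\le\theta_a$, then*

$$\min\{d,\lambda^2\}^{1-a}\le C(1+a\lambda).\tag{4}$$

*Proof sketch.* Split the spectrum into a short head and a tail of $m$ entries of order $1/\lambda$. A flat head has small Frobenius norm, so the filter saturates on the tail. A concentrated head with the same sum puts that tail in the linear regime. Convexity reconciles these behaviors only if the tail adds $O(a+1/\lambda)$ to the norm. An explicit ascent path shows that it adds at least order $m^{1-a}/\lambda$. Appendix A gives the proof.

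**Theorem 3 (A matching norm).** *For every admissible $H$, every $d$, and every $0<a<1/2$,*

$$\sin\Theta(H,d)\le\frac a{1-a}+\frac{3d^{1-a}}{\lambda}.\tag{5}$$

*When the right side is below one, an explicit unitarily invariant norm, differentiable off zero, satisfies this bound.*

*Proof sketch.* Raising a potential to the power $1-a$ keeps its gradient direction and slows its growth with rank. It also destroys convexity where the filter saturates. We replace the filter by an exponential above the level $(1-2a)/(1-a)$, then take an infimal convolution with a Lorentz norm. The gradient turns by at most $\theta_a$, and the Frobenius correction needed for convexity falls from order $d/\lambda$ to $3d^{1-a}/\lambda$. Appendix B gives the proof.

**Corollary 4 (Arcsine law).** *Along any sequence of admissible filters and dimensions with $\lambda\to\infty$ and $\log d/\log\lambda\to\beta\in[0,\infty]$,*

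$$\boxed{\ \sin\Theta\longrightarrow\min\{1,(\beta-1)_+\}.\ }$$

*Proof.* Suppose $\beta<2$, and fix $a\in(0,1/2)$ with $(1-a)\beta<1$. The last term in (5) tends to zero. The infimum of $a/(1-a)$ over these $a$ is $(\beta-1)_+$. For $\beta\ge2$ the upper bound is trivial.

Conversely, suppose $\Theta\le\theta_a$ along a subsequence, for a fixed $a<1/2$. Then (4) gives $(1-a)\min\{\beta,2\}\le1$, which is $\sin\theta_a\ge\min\{\beta,2\}-1$. □

**Corollary 5 (Uniform order).** *For admissible $H$, with $d$ and $\lambda$ above an absolute constant,*

$$\Theta(H,d)\asymp\frac{\log(1+d\log d/\lambda)}{\log d},$$

*with absolute implied constants.*

*Proof.* Put $X=d\log d/\lambda$ and $\alpha=\log(1+X)/\log d\le2$. If $\alpha<1/2$, then (5) with $a=\alpha$ gives

$$\sin\Theta\le2\alpha+\frac{3X}{(1+X)\log d}\le5\alpha .$$

Otherwise $\sin\Theta\le5\alpha$ is trivial.

For the lower bound we may assume $\Theta=\theta_a$ with $a\le1/4$. For large $\lambda$, (4) excludes $d>\lambda^2$. For large $d$, it then gives $d^{1-a}\le2Ca\lambda$. With $x=a\log d$, this reads $X\le2Cxe^x$. Hence $1+X\le e^{(1+2C)x}$ and $\alpha\le(1+2C)a$. □

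## 5 Implications for Depth

**Corollary 6 (Depth needed for a given angle).** *Fix $k\ge1$ and $0<\theta<\pi/2$. Let $L(d,\theta)$ be the least integer such that $\Theta(f_k^{\circ L},d)\le\theta$ for all $L\ge L(d,\theta)$. As $d\to\infty$,*

$$L(d,\theta)=\frac{(1+o(1))\log d}{(1+\sin\theta)\log f_k'(0)}.$$

*Proof.* Here $\lambda=f_k'(0)^L$. Fix $\gamma\in(0,1)$. Along any sequence of depths at least $1+\gamma$ times the displayed leading term, all limit points of $\log d/\log\lambda$ are below $1+\sin\theta$. Corollary 4 gives $\Theta<\theta$ eventually. At $1-\gamma$ times the leading term, rounded down, it gives $\Theta>\theta$ eventually. □

Bound (3) certifies a fixed acute angle only from depth $\log d/\log f_k'(0)+O(1)$. Choosing a better norm divides this depth asymptotically by $1+\sin\theta$, and no choice of norm does better.

## 6 Limitations

The results assume exact arithmetic and one Frobenius normalization without a stabilizer. The Jordan polynomial and other nonmonotone filters are not admissible. The constants in Theorem 2 are large, so it supplies no useful numerical certificate at five steps. Corollary 5 excludes small dimensions and gains; one cubic step, for instance, has $\Theta=0$. The angles are worst-case over inputs and imply nothing about training loss.

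## 7 Conclusion

For admissible filters of growing gain, one norm can follow the update with vanishing angle exactly when $d\le\lambda^{1+o(1)}$. Between $d=\lambda$ and $d=\lambda^2$, the sine of the optimal angle is asymptotically linear in $\log d/\log\lambda$. Beyond that range, no norm keeps the angle bounded away from $90^\circ$.

## A Complete proof of the lower bound

It suffices to treat $0<a\le a_0$ and $\Theta<\theta_a$. The stated version follows by enlarging $a_0$ and letting $a$ decrease. Put $\varepsilon_0=1-2a_0$ and $\omega=\pi/2-\theta_{a_0}$. All constants in this appendix depend only on $a_0$.

We write $\mathbf 1_j$ for $j$ ones and pad vectors with zeros. In $(h,y)$, the *head* $h$ has $\ell$ coordinates and the *tail* $y$ follows it.

### A.1 Symmetrization and ascent directions

**Lemma 7.** *There is an absolutely symmetric norm $N$ on $\mathbb R^d$, with $N(e_1)=1$, that has a subgradient within angle $\theta_a$ of $q(s)$ at every $s\ne0$.*

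*Proof.* Choose a matrix norm with worst-case angle at most $\theta_a$, and let $N_0$ be its restriction to diagonal matrices. The diagonal part $z(s)$ of a suitable matrix subgradient belongs to $\partial N_0(s)$. Taking this part preserves the pairing with $q(s)$ and does not increase length, so the angle bound persists.

Average $N_0(Ps)$ over signed permutations $P$. Since $q(Ps)=Pq(s)$, every $P^\top z(Ps)$ lies in the convex cone of half-angle $\theta_a$ about $q(s)$. So does their average, which is a subgradient of the averaged norm. Finally, rescale. □

This norm does not increase when a nonnegative coordinate is moved toward zero, or when a set of coordinates is replaced by its mean.

Call $v$ an *ascent direction* at $s$ if

$$\langle q(s),v\rangle\ge(a/b)\,\|q(s)\|\,\|v\|.\tag{6}$$

Then $v$ pairs nonnegatively with the subgradient of Lemma 7, so $N(s+v)\ge N(s)$. Likewise, $N$ is nondecreasing along a $C^1$ path whose velocity always satisfies (6). An angle of at most $\omega$ between $v$ and $q(s)$ suffices for (6).

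### A.2 Spreading a saturated tail

**Lemma 8.** *There is an integer $M\ge e^3$ with the following property. Let $0\ne h\in[0,\infty)^\ell$ and $t=M^2\|h\|/\lambda$. For integers $M\ell\le j\le m\le\min\{d-\ell,\lambda^2/M\}$,*

$$N\big(h,\ M^{-2}t\,(m/j)^b\,\mathbf 1_j\big)\le N(h,t\mathbf 1_m).$$

*Proof.* **The path.** Let $\psi(\tau)=(\tau^{-a}-1)_+/a$. Then

$$\int_0^1\psi=\frac1b,\qquad\int_0^1\psi^2=\frac2{b\varepsilon}\le\frac4{\varepsilon_0},\qquad\psi(\tau)\ge1-\tau .$$

For real $k\in[j,m]$, define

$$\xi(k)=\frac{\varepsilon_0}2\big[(j/k)^{1/2}+(k/m)^{1/4}\big],\qquad y_i(k)=A(k)\int_{i-1}^i\psi(\tau/k)\,d\tau,$$

where $A(m)=t/M$ and $kA'/A=-b+\xi$. We have $\xi\le\varepsilon$ and $\int_j^m\xi\,dk/k\le3$. Hence

$$A(k)\ge e^{-3}(t/M)(m/k)^b.\tag{7}$$

Identify vectors with step functions on unit cells, placing the head on $[-\ell,0]$. The rescaled velocity $ky'(k)/A(k)$ consists of the cell averages of

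$$V(\tau)=\mathbf 1_{[0,k]}(\tau)\,\big[1-(\varepsilon-\xi)\psi(\tau/k)\big].$$

The moments of $\psi$ give

$$\int V=k\,\frac{a+\xi}b,\qquad\int V^2=k\Big[1-\frac{2\xi(\varepsilon-\xi)}{b\varepsilon}\Big]\le k.\tag{8}$$

**The response along the path.** Put $q=q(h,y(k))$ and $r=\|(h,y(k))\|$, so that $r\le\|h\|+2A\sqrt{k/\varepsilon_0}$. The head and the partial cell at $k$ contribute at most $\ell+1$ to $\|q-\mathbf 1_{[0,k]}\|^2$. By (1) and Jensen's inequality, the full tail cells contribute at most

$$\int_0^ke^{-2\lambda A(1-\tau/k)/r}\,d\tau\le\frac{kr}{2\lambda A}.$$

Using (7), $b\ge1/2$, and $m\le\lambda^2/M$, we obtain

$$\frac{\|q-\mathbf 1_{[0,k]}\|^2}k\le\frac2M\,\frac jk+\Big(\frac{e^3}{2M}+\frac1{\sqrt{M\varepsilon_0}}\Big)\Big(\frac km\Big)^{1/2}\le\xi^2$$

for large $M$. Together with (8), this gives

$$\langle q,V\rangle\ge k\Big(\frac{a+\xi}b-\xi\Big)=\frac ab\,k(1+\xi)\ge\frac ab\|q\|\,\|V\|.$$

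Cell averaging preserves $\langle q,V\rangle$ and does not increase $\|V\|$. Thus (6) holds, and $N(h,y(j))\le N(h,y(m))$.

**The endpoints.** The first $j$ coordinates of $y(j)$ have mean $A(j)/b\ge M^{-2}t(m/j)^b$. So $N(h,y(j))$ is at least the left side of the lemma.

At the other end, put $y=y(m)+(t/M)\mathbf 1_m$. Then $\|y\|\le3(t/M)\sqrt{m/\varepsilon_0}$. By (1) and $e^{-2x}\le1/x$,

$$\frac{\|q(h,y)-(0,\mathbf 1_m)\|^2}m\le\frac\ell m+\frac{M(\|h\|+\|y\|)}{\lambda t}\le\frac2M+\frac3{\sqrt{M\varepsilon_0}}.$$

For large $M$, both $q(h,y)$ and $(0,t\mathbf 1_m-y)$ are therefore within $\omega/2$ of $(0,\mathbf 1_m)$. Hence $N(h,y(m))\le N(h,y)\le N(h,t\mathbf 1_m)$. □

### A.3 Changing the head

Set $B=5/\omega>1$. Choose integers $J$, and then $\ell$, with

$$J^{\varepsilon_0/2}\ge6BM^2,\qquad\sqrt\ell\ge2BM^2\sqrt J .$$

Let $D=\min\{d,\lambda^2\}$, let $m$ be the largest multiple of $J$ not exceeding $D/M$, and put $j=m/J$. Bound (4) is trivial for bounded $D$. We may thus assume

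$$m\le d-\ell,\qquad j\ge M\ell,\qquad m\ge4\ell^2,\qquad m\ge D/(2M).$$

Define $h_0=\mathbf 1_\ell/\ell$, $h_1=(h_0+e_1)/2$, and $t=M^2/(\lambda\sqrt\ell)$.

**Lemma 9.** *$N(h_0,t\mathbf 1_m)\le1$.*

*Proof.* Put $\gamma=B\sqrt J\,t$ and $s=(h_1,t\mathbf 1_m+\gamma\mathbf 1_j)$. The tail of $s$ has length at most $2Bt\sqrt m\le1$. Hence $r=\|s\|\in[1/2,2]$ and $\lambda\gamma/r\le1$.

Let $S=\lambda t\sqrt m/r$, and note $S\ge\sqrt\ell$. On the first $j$ tail coordinates, $q(s)$ is constant and, by (1), at least $\lambda\gamma/(2r)$. This block has length at least $BS/2$. The remaining tail and the head of $q(s)$ each have length at most $S$. So $q(s)$ is within angle $4/B$ of $(0,\mathbf 1_j)$.

The vector $(0,\gamma\mathbf 1_j-t(\mathbf 1_m-\mathbf 1_j))$ is within $1/B$ of $(0,\mathbf 1_j)$. It is therefore an ascent direction at $s$, and it leads to $(h_1,(t+2\gamma)\mathbf 1_j)$. Since averaging $h_1$ gives $h_0$,

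$$N(h_0,t\mathbf 1_m)\le N(s)\le N(h_1,3\gamma\mathbf 1_j)\le\tfrac12N(e_1)+\tfrac12N(h_0,6\gamma\mathbf 1_j).$$

The choice of $J$ ensures $6\gamma\le M^{-2}tJ^b$. By Lemma 8, the right side is at most $\frac12+\frac12N(h_0,t\mathbf 1_m)$. Rearranging proves the claim. □

### A.4 Proof of Theorem 2

Apply Lemma 8 with $M\ell$ in place of $j$, and keep one tail coordinate. Lemma 9 gives

$$N(h_0,A)\le1,\qquad A=\frac1{\lambda\sqrt\ell}\Big(\frac m{M\ell}\Big)^b\ge\frac{cD^b}\lambda .$$

In particular $A\le1$.

Put $n=\ell+1$, restrict $N$ to the first $n$ coordinates, and follow $s(\tau)=(1-\tau)e_1+\tau\mathbf 1_n/n$ for $0\le\tau\le1$. Restriction preserves the property in Lemma 7. The corresponding subgradient $z$ has $|z_i|\le1$, and $\|q\|\ge1$ by (1). Projecting onto $q$ gives

$$z=\mu q+z^\perp,\qquad0\le\mu\le\sqrt n,\qquad\|z^\perp\|\le2a\sqrt n .$$

Also $\|s\|\le1$, $\|s'\|\le1$, and

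$$\langle q,s'\rangle=-(1-1/n)(q_1-q_2)\ge-e^{-\lambda\tau/n}.$$

Integration yields $N(\mathbf 1_n/n)\ge1-\zeta$, where $\zeta=\sqrt n\,(2a+n/\lambda)$. Averaging the coordinates of $(h_0,A)$ now gives $1\ge(1+A)(1-\zeta)$. Hence $A\le2\zeta$, which is (4). □

## B Complete proof of the matching construction

### B.1 A convex potential

Fix $0<a<1/2$ and put

$$\eta=\frac\varepsilon b,\qquad T=H^{-1}(\eta),\qquad\kappa=\frac{H'(T)}\eta,\qquad K=\frac{4+\varepsilon}{1+\varepsilon}.$$

Let $g$ be the odd, strictly increasing $C^1$ function with

$$g(t)=\begin{cases}H(t)/\eta,&0\le t\le T,\\ e^{\kappa(t-T)},&t\ge T,\end{cases}\qquad\Gamma(t)=\int_0^tg .$$

For $\tau\ge0$, define $\Upsilon(\tau)=\Gamma(g^{-1}(\tau))/\Gamma(T)$.

**Lemma 10 (Scalar estimates).** *The functions $\Gamma^b$ and $\Upsilon$ are convex, $K<b^{-1/a}$, and*

$$\tau^{1/a}\le\Upsilon(\tau)\le\tau^2\quad(\tau\le1),\qquad\Upsilon(\tau)\le1+\frac{\tau-1}a\quad(\tau\ge1).\tag{9}$$

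*Proof.* Let $0\le t\le T$ and $y=H(t)\le\eta$. Monotonicity of the hazard rate gives

$$H'(t)\int_0^tH\ \ge\ (1-y)\int_0^y\frac{v\,dv}{1-v}=(1-y)y^2\sum_{i\ge0}\frac{y^i}{i+2}\ \ge\ \frac{1-y}{2-y}\,y^2\ \ge\ ay^2 .$$

We used $i+2\le2^{i+1}$ and $(1-\eta)/(2-\eta)=a$. Thus $\Gamma g'\ge ag^2$ on $[0,T]$, and in particular $\kappa\Gamma(T)\ge a$. For $t\ge T$,

$$\frac{\Gamma g'}{g^2}=\frac{\kappa\Gamma(T)+g-1}g\ge a .$$

So $g\Gamma^{-a}$ is nondecreasing on $(0,\infty)$. This proves convexity of the even function $\Gamma^b$ and the lower bound in (9).

Next, $\Upsilon'(\tau)=\tau/[\Gamma(T)g'(g^{-1}(\tau))]$. On $[0,1]$, concavity of $H$ makes $\Upsilon'(\tau)/\tau$ nondecreasing, so $\Upsilon$ is an increasing convex function of $\tau^2$. On $[1,\infty)$, the derivative is the constant $1/(\kappa\Gamma(T))\le1/a$. Convexity of $\Upsilon$ and both upper bounds follow.

Finally,

$$\log b^{-b/a}=\int_0^1\frac{b\,dv}{v+(1-v)b}$$

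is concave in $b$, with values $\log2$ at $b=1/2$ and $1$ at $b=1$. It therefore exceeds $\log2+\varepsilon/4$. Hence $b^{-b/a}>2+\varepsilon/2=bK$. □

Define

$$n(u)=\frac{\sum_i\Gamma(u_i)}{K\Gamma(T)},\qquad E(u)=\frac{K\Gamma(T)}b\,n(u)^b,\qquad\Lambda(v)=\sum_iw_i|v|_i^\downarrow ,$$

where $w_i=\int_{i-1}^it^{-a}dt$ and $|v|^\downarrow$ is the decreasing rearrangement of $|v|$. The function $E$ is convex, being a multiple of the $\ell_{1/b}$ norm of $(\Gamma(u_i)^b)_i$. It is differentiable, with $\nabla E(0)=0$ because $2b>1$. Set

$$F(x)=\min_{u+v=x}\,[E(u)+\Lambda(v)].\tag{10}$$

This function is convex, nonnegative, and absolutely symmetric, with $F(0)=0$.

### B.2 Structure of the gradient

Fix a unit vector $x$ and a minimizer $(u,v)$ in (10). Every subgradient of $F$ at $x$ lies in $\partial E(u)\cap\partial\Lambda(v)$. Thus $F$ is differentiable at $x$. Also $u\ne0$, since $0\notin\partial\Lambda(x)$. With $n=n(u)$ and $\mu=n^{-a}$,

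$$z:=\nabla F(x)=\mu\,g(u)\in\partial\Lambda(v).$$

Symmetry of $\Lambda$ gives $z_iv_i\ge0$ and $(|z_i|-|z_j|)(|v_i|-|v_j|)\ge0$. After a signed permutation, we may therefore take $u,v,z,x$ all nonnegative and nonincreasing.

Membership of $z$ in the dual ball of $\Lambda$ gives $\sum_{i\le k}z_i\le\sum_{i\le k}w_i=k^b/b$. Call $k\ge1$ *tight* when equality holds. Summation by parts in $\langle z,v\rangle=\Lambda(v)$ shows that $v_k>v_{k+1}$ only at tight indices, with the convention $v_{d+1}=z_{d+1}=0$. At a tight index,

$$z_k\ge w_k\ge k^{-a}\ge w_{k+1}\ge z_{k+1}.\tag{11}$$

In particular, $z_i=0$ forces $u_i=v_i=0$. We discard such coordinates.

Weak majorization and Jensen's inequality give, for every nondecreasing convex $\chi$,

$$\sum_{i\le k}\chi(z_i)\le\sum_{i\le k}\chi(w_i)\le\int_0^k\chi(t^{-a})\,dt .$$

Writing $g_i=g(u_i)=z_i/\mu$, we obtain

$$\sum_i(g_i-1)_+\le\frac{an}b,\qquad\sum_i(g_i-1)_+^2\le\frac{2a^2n}{b\varepsilon},\qquad\sum_i(g_i^2-1)_+\le\frac{2an}\varepsilon,\qquad\sum_{i\le k}z_i^2\le\frac{k^\varepsilon}\varepsilon.\tag{12}$$

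Put

$$P=\frac1n\sum_i\min\{g_i,1\}^2,\qquad Y=\frac1{an}\sum_i(g_i-1)_+\le\frac1b .$$

Since $\sum_i\Upsilon(g_i)=Kn$, (9) gives

$$P+Y\ge K,\qquad P\ge K-1/b>1,\qquad n\le nP\le d.\tag{13}$$

Every tight index also satisfies

$$k^{-a}>b\mu.\tag{14}$$

Otherwise the mean $\bar g=k^{-a}/(b\mu)$ of $g_1,\dots,g_k$ is at most one. Jensen's inequality and (9) then give $Kn\ge k\bar g^{1/a}=b^{-1/a}n$, contradicting Lemma 10.

### B.3 The angle of the gradient

**Lemma 11 (Single crossing).** *On an interval of indices, let $z>0$ and $A,B\ge0$ satisfy $\langle z,A\rangle=\langle z,B\rangle$. Suppose $A_i/z_i$ and $B_i/z_i$ are nondecreasing in $i$, and $A-B$ is nonnegative on an initial segment and nonpositive afterward. Then $\|A\|\le\|B\|$.*

*Proof.* Let $\rho_i=(A_i+B_i)/z_i$, and let $\rho$ be its value at the crossing. Then $\|A\|^2-\|B\|^2=\sum_iz_i(A_i-B_i)(\rho_i-\rho)$, and every term is nonpositive. □

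**Proposition 12.** *For every unit vector $x$, $\angle(\nabla F(x),H(x))\le\theta_a$.*

*Proof.* Let $\mathcal C$ be the closed convex cone of half-angle $\theta_a$ about $z$. Write $z\wedge\tau$ for the coordinatewise minimum.

**Step 1: $z\wedge\tau\in\mathcal C$ for all $\tau\ge\mu$.** We have

$$\|z\wedge\mu\|^2=\mu^2nP,\qquad\langle z,z\wedge\mu\rangle=\mu^2n(P+aY),$$

$$\|z\|^2=\mu^2\Big[n(P+2aY)+\sum_i(g_i-1)_+^2\Big].$$

Since $\cos^2\theta_a=\varepsilon/b^2$ and $b^2-\varepsilon=a^2$, the claim for $\tau=\mu$ is equivalent to

$$\frac\varepsilon{a^2n}\sum_i(g_i-1)_+^2\le P+2aY+\frac{b^2Y^2}P.\tag{15}$$

By (12), the left side is at most $2/b$. The right side minus $4(P+Y)/(4+\varepsilon)$ equals

$$\frac{\varepsilon P}{4+\varepsilon}+\frac{b^2Y^2}P-\frac{\varepsilon(3+\varepsilon)}{4+\varepsilon}\,Y .$$

This is nonnegative by the arithmetic–geometric mean inequality, because $2b=1+\varepsilon$ and $(1+\varepsilon)^2(4+\varepsilon)-\varepsilon(3+\varepsilon)^2=4$. By (13), the right side of (15) is therefore at least $4K/(4+\varepsilon)=2/b$.

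For $\tau>\mu$, the ratio $(z_i\wedge\tau)/(z_i\wedge\mu)$ is nonincreasing in $i$. Apply Lemma 11 with $A=z\wedge\tau$ and with $B$ the multiple of $z\wedge\mu$ having the same pairing with $z$.

**Step 2: if $k$ is tight and $k^{-a}\le\rho\le k^{-a}/\varepsilon$, then $(\rho\mathbf 1_k,z_{>k})\in\mathcal C$.** Let $W$ be this vector multiplied by $k^{-a}/\rho\in[\varepsilon,1]$. Then

$$\|W-bz\|^2-a^2\|z\|^2=\sum_i(W_i-z_i)(W_i-\varepsilon z_i).$$

Each term with $i>k$ is nonpositive. By tightness and (12), the remaining terms sum to

$$k^\varepsilon-2k^\varepsilon+\varepsilon\sum_{i\le k}z_i^2\le0 .$$

So $W$ lies in the ball of radius $a\|z\|$ about $bz$, which is contained in $\mathcal C$.

**Step 3: $q^{(k)}:=(\mathbf 1_k,H(u_{>k}))\in\mathcal C$ if $k=0$ or $k$ is tight.** Define $\phi(\zeta)=H(g^{-1}(\zeta/\mu))$, so that $H(u_i)=\phi(z_i)$. This function is linear with slope $\eta/\mu$ on $[0,\mu]$. At $\zeta=\mu g(t)$ with $T\le t<1$, its derivative is $H'(t)/(\kappa\zeta)$. Afterward it equals one. It is thus concave, and

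$$\phi(\zeta)=\int\min\{\zeta,\tau\}\,d\nu(\tau),\qquad\int\tau\,d\nu(\tau)=1,$$

for a nonnegative measure $\nu$ on $[\mu,\infty)$. Step 1 settles $k=0$.

For tight $k$, put $\alpha=k^{-a}$. By (11),

$$q^{(k)}=\int_{\tau\le\alpha}(z\wedge\tau)\,d\nu+\int_{\tau>\alpha}(\tau\mathbf 1_k,z_{>k})\,d\nu .$$

The first integral lies in $\mathcal C$. The second is zero or a positive multiple of $(\rho\mathbf 1_k,z_{>k})$, where

$$\rho=\alpha+\frac{1-\phi(\alpha)}{\phi'(\alpha)}\ge\alpha .$$

If $\alpha\le\mu$, then $\rho=\mu/\eta=b\mu/\varepsilon<\alpha/\varepsilon$ by (14). Otherwise $\alpha=\mu g(t)$ with $T<t<1$, and the hazard condition gives

$$\frac\rho\alpha=1+\kappa\,\frac{1-H(t)}{H'(t)}\le1+\kappa\,\frac{1-\eta}{H'(T)}=\frac1\eta\le\frac1\varepsilon .$$

Step 2 applies in both cases.

**Step 4: $q=H(u+v)\in\mathcal C$.** Write $q_i=H(u_i)+\pi_i(1-H(u_i))$, where

$$\pi_i=1-\exp\Big(-\int_{u_i}^{u_i+v_i}\frac{H'}{1-H}\Big)\in[0,1].$$

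Since $u$ and $v$ are nonincreasing and the hazard rate is nondecreasing, $\pi_i$ is nonincreasing in $i$.

On each maximal block where $v$ is a positive constant, replace $\pi_i$ by its average with weights $z_i(1-H(u_i))$. Call the resulting sequence $\bar\pi$ and the resulting response $\bar q$. The sequence $\bar\pi$ is nonincreasing and drops only at tight indices. Hence $\bar q$ is a convex combination of the vectors in Step 3, and $\bar q\in\mathcal C$.

On each such block, $q$ and $\bar q$ have the same pairing with $z$, and $q-\bar q$ changes sign at most once, from positive to negative. Moreover,

$$\frac{q_i}{z_i}=\frac{H(u_i+v_i)}{H(u_i)}\,\frac{\phi(z_i)}{z_i},\qquad\frac{\bar q_i}{z_i}=\frac{\bar\pi_i+(1-\bar\pi_i)\phi(z_i)}{z_i}$$

are nondecreasing in $i$ on the block, by concavity of $\log H$ and of $\phi$. Off these blocks, $q=\bar q$. Lemma 11 gives $\|q\|\le\|\bar q\|$. Since the pairings with $z$ agree, $q\in\mathcal C$. □

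### B.4 Proof of Theorem 3

**The convexity correction.** For a unit vector $x$, let $\Delta(x)=\langle x,z\rangle-F(x)$. Convexity and $F(0)=0$ give $\Delta\ge0$. Since $\langle v,z\rangle=\Lambda(v)$ and $E(u)=(\mu/b)\sum_i\Gamma(u_i)$,

$$\Delta(x)\le\mu\sum_i[u_ig_i-\Gamma(u_i)]=\mu\sum_i\int_0^{g_i}g^{-1}(\tau)\,d\tau .$$

On $[0,1]$ we have $g^{-1}\le H^{-1}$. The increasing function $H^{-1}$ has integral $\int_0^1(1-H)\le1/\lambda$. Thus $\int_0^pg^{-1}\le p/\lambda$ for $p\le1$.

For $\tau\ge1$, use $g'\ge\kappa\ge\lambda(1-\eta)/\eta=\lambda a/\varepsilon$, which gives $g^{-1}(\tau)\le\varepsilon\tau/(a\lambda)$. By (12) and (13),

$$\Delta(x)\le\frac1\lambda\sum_iz_i+\frac{\mu\varepsilon}{2a\lambda}\sum_i(g_i^2-1)_+\le\frac{d^b/b+n^b}\lambda\le R:=\frac{3d^b}\lambda .$$

**The norm.** Define $N(0)=0$ and

$$N(s)=\|s\|\big[F(s/\|s\|)+R\big]=\sup_{\|x\|=1}\big[\langle\nabla F(x),s\rangle+(R-\Delta(x))\|s\|\big].$$

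The second expression is a supremum of sublinear functions. So $N$ is an absolutely symmetric norm. At $x=s/\|s\|$,

$$\nabla N(s)=z+(R-\Delta(x))x,\qquad\|\nabla N(s)-z\|\le R .$$

We also have $\|z\|\ge1$, by three cases:

- If some $k$ is tight, then $\|z\|\ge k^{b-1/2}/b\ge1$.
- If $n\ge1$, then $\|z\|^2\ge\mu^2nP\ge n^\varepsilon\ge1$.
- Otherwise $v=0$ and $\mu>1$, so $z=\mu g(x)\ge H(x)\ge x$ coordinatewise.

Suppose $a/b+R<1$, since (5) is trivial otherwise. Proposition 12 and superadditivity of $\arcsin$ on $[0,1]$ give

$$\angle(\nabla N(s),q(s))\le\arcsin(a/b)+\arcsin R\le\arcsin(a/b+R).$$

**The matrix lift.** For an absolutely symmetric norm $N$ differentiable off zero, $N\circ\sigma$ is a unitarily invariant norm with gradient $U\operatorname{diag}(\nabla N(\sigma))V^\top$ at each $G\ne0$ (Lewis, 1995). This gradient shares its singular vectors with $Q(G)$, so the Frobenius angle equals the vector angle just bounded. □
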